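# Submodular Maximization with All Cardinality Constraints at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm sorts the ground set of a monotone submodular function so that every prefix approximates the best set of its size. We determine what remains of this property for non-negative submodular functions that need not be monotone. We give an $O(n^2)$ time algorithm that outputs a random ordering in which, for each $k$, the first $k$ elements have expected value at least $1/4-o(1)$ times that of the best set of size exactly $k$. The constant $1/4$ is *tight*, even for directed cuts, with unbounded computation, and when fewer than $k$ elements may be chosen.

In contrast, a constant number of orderings loses almost nothing. Every non-negative submodular function has $O(\varepsilon^{-2}\log\varepsilon^{-1})$ orderings whose prefixes include a $(1-\varepsilon)$-optimal set of every size, and this number is *tight* up to a constant factor. Given arbitrary solutions for the individual sizes, that many orderings matching them up to a factor of $1-\varepsilon$ can be found in polynomial time. Finally, for cuts in explicitly given undirected hypergraphs, one random ordering achieves a ratio of $1/2$ in expectation for every size.

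## 1 Introduction

Let $\mathcal N$ be a ground set of $n$ elements. A function $f:2^{\mathcal N}\to\mathbb R$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. Throughout, $f$ is non-negative and submodular, but not necessarily monotone. The two variants of the cardinality constraint ask for
$$OPT_{\le k}=\max_{|S|\le k}f(S)\qquad\text{and}\qquad OPT_{=k}=\max_{|S|=k}f(S).$$

For monotone $f$, the greedy algorithm of Nemhauser, Wolsey and Fisher [18] has three virtues: it is fast, it achieves a ratio of $1-1/e$, and it does not need to know $k$. The third matters whenever the output is a ranking. A reader decides where to stop reading a summary, and a user decides how far to scroll.

Buchbinder, Feldman, Naor and Schwartz [6] proposed Random Greedy as a replacement that also handles non-monotone objectives, and studied both variants over the entire range of $k$. Their algorithms, however, are tuned to $k$. For example, if a single element carries all the value, then Random Greedy with budget $k$ picks it first with probability only $1/k$. We ask whether such dependence on $k$ is necessary.

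For an ordering $\pi$ of $\mathcal N$, let $\pi_k$ be the set of its first $k$ elements. An ordering solves all the constraints $|S|=k$ at once. The corresponding object for the constraints $|S|\le k$ is a *nested solution*: a sequence $S_0\subseteq S_1\subseteq\dots\subseteq S_n$ with $|S_k|\le k$.

One deterministic solution achieves no constant ratio. Let $f(S)=1$ if $S$ contains a special element, and $f(S)=|S|/\sqrt n$ otherwise. Budget $1$ needs the special element and budget $n-1$ must avoid it. We therefore consider one random ordering, or a few orderings.

### 1.1 Our Results

Table 1 summarizes the results.

| Objective | Output | Guarantee for each $k$ | Hardness |
|---|---|---|---|
| general | one random ordering | $1/4-o(1)$ in expectation | $1/4+o(1)$ |
| general | $t$ orderings | $1-\varepsilon$ times any given solution, for $t=O(\varepsilon^{-2}\log\varepsilon^{-1})$ | $t=\Omega(\varepsilon^{-2}\log\varepsilon^{-1})$ |
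| hypergraph cut | one random ordering | $1/2$ in expectation | – |

*Table 1: Both hardness results are unconditional and hold for both variants.*

**One Ordering:** The optimal constant for a single random ordering is $1/4$.

**Theorem 1.1.** *There is an $O(n^2)$ time algorithm that, given a non-negative submodular function $f$, outputs a random ordering $\pi$ such that for every $0\le k\le n$,*
$$\mathbb E[f(\pi_k)]\ge\Big(\frac14-\frac1{2\sqrt n}\Big)\cdot OPT_{=k}.$$
*For $k\le n/2$ the same holds with $OPT_{\le k}$ in place of $OPT_{=k}$.*

**Theorem 1.2.** *For every large $n$ there is a weighted acyclic digraph on $n$ vertices whose cut function has the following property. For every random nested solution there is a $k$ with $OPT_{=k}>0$ and*
$$\mathbb E[f(S_k)]\le\Big(\frac14+O\Big(\sqrt{\tfrac{\log\log n}{\log n}}\Big)\Big)\cdot OPT_{=k}.$$

For the constraints $|S|\le k$, a ratio of $1/4$ is implicit in the Sample Greedy algorithm of Feldman, Harshaw and Karbasi [11], which runs greedy on a random sample and stops when no gain is positive. Theorem 1.2 shows that this is optimal. Their analysis does not cover orderings, which must continue through elements of negative gain.

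Theorem 1.1 also gives a $(1/4-o(1))$-approximation for maximizing $\sum_k\lambda_kf(\pi_k)$, without knowledge of the weights $\lambda_k\ge0$. Tang and Yuan [20] obtained a ratio of about $0.033$ for this problem.

**A Few Orderings:** The loss disappears once a constant number of orderings is allowed.

**Theorem 1.3.** *There is a deterministic polynomial time algorithm that, given a non-negative submodular function $f$, a number $\varepsilon\in(0,1/2]$ and sets $A_0,\dots,A_n$ with $|A_k|=k$, outputs $O(\varepsilon^{-2}\log\varepsilon^{-1})$ orderings such that for every $k$ one of them satisfies $f(\pi_k)\ge(1-\varepsilon)f(A_k)$. The same holds for nested solutions when $|A_k|\le k$.*

**Theorem 1.4.** *For every small enough $\varepsilon>0$ there is a non-negative submodular function for which the following holds in both variants. If the best of $t$ (possibly random) solutions has expected value at least $1-\varepsilon$ times the optimum at every budget, then $t=\Omega(\varepsilon^{-2}\log\varepsilon^{-1})$.*

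With optimal sets $A_k$, Theorem 1.3 is a structural statement: near-optimal sets of all sizes lie on a number of chains that does not depend on $n$. It is also a black-box reduction. For $|S|\le k$, the best known ratio is $\chi-\varepsilon$, where $0.4641\le\chi\le0.4705$, and it is attained deterministically with polynomially many queries for fixed $\varepsilon$ [8, Theorem 4]. By Theorem 1.3, constantly many nested solutions attain this ratio for all $k$ together. We do not improve the ratio for a single known $k$.

**Extensions:** If the budget may be exceeded slightly, cardinality can be replaced by any monotone subadditive cost. A *chain* is a family of sets totally ordered by inclusion.

**Theorem 1.5.** *Let $f$ be non-negative and submodular, let $c$ be a non-negative monotone subadditive set function, and let $\varepsilon\in(0,1/2]$. There are $O(\varepsilon^{-2}\log\varepsilon^{-1})$ chains such that for every $A\subseteq\mathcal N$, one of them contains a set $S$ with $c(S)\le(1+\varepsilon)c(A)$ and $f(S)\ge(1-\varepsilon)f(A)$.*

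For one prescribed size, a ratio of $1/2$ is known for both directed cuts [1] and hypergraph cuts [2]. By Theorem 1.2, the first does not extend to orderings. The second does.

**Theorem 1.6.** *There is a polynomial time algorithm that, given an undirected hypergraph with non-negative weights and cut function $f$, outputs a random ordering with $\mathbb E[f(\pi_k)]\ge OPT_{=k}/2$ for every $k$.*

The objective of generalized maximum linear arrangement is a non-negative combination of the prefix cuts of a graph. Theorem 1.6 thus gives a ratio of $1/2$ for that problem, compared with $1/3$ in [14]. We do not know whether $1/2$ is optimal in Theorem 1.6, or whether it holds for all symmetric submodular functions.

### 1.2 Techniques

**Split Greedy:** We split the ground set at random and order the two parts greedily from opposite ends. At a given position, the greedy algorithm may still be gaining, or it may already be losing. These cases call for different charging arguments, and which one occurs depends on the same coins that the arguments use. We handle both with one potential function. It uses the two evolving sets and the hybrid optimum of the double greedy analysis [7], together with the minimum of $f$ over an interval of sets.

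**Recycling:** As is standard for approximate Pareto sets [19], it suffices to serve budgets whose values grow geometrically. An ordering that served a much smaller budget is nearly empty, so it can be reused unless its few elements destroy the new solution. We trim the solutions so that each element enters few orderings. A sampling lemma of [6] then shows that some nearly empty ordering is harmless.

### 1.3 Related Work

Incremental maximization has mostly been studied for monotone objectives; see Bernstein et al. [5]. Disser et al. [9] consider objectives that are the sum of an increasing and a decreasing function. Kuhnle [16] uses disjoint greedy solutions to obtain a deterministic ratio of $1/4$ for $|S|\le k$. Recycling shares the principle that nearly disjoint sets cannot all be harmful.

For a single known budget, ratios above $8/17$ [12], and indeed above $0.4705$ [3], require exponentially many queries. Our hardness results come instead from nesting alone. Theorem 1.2 is inspired by the acyclic digraphs of Alon et al. [4], in which no directed cut contains much more than a quarter of the arcs. Theorem 1.6 adapts the primal-dual method for partial vertex cover [13, 17]. Placing consecutive vertices at opposite ends follows Hassin and Rubinstein [14].

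**Paper Organization:** Section 2 collects preliminaries. Section 3 proves Theorems 1.1 and 1.3, Section 4 proves Theorems 1.5 and 1.6, and Section 5 proves the two hardness results.

## 2 Preliminaries

We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$, and let $f_u(S)=f(S+u)-f(S)$. The function is accessed through a value oracle, at unit cost. Non-negativity and submodularity imply subadditivity: $f(A\cup B)\le f(A)+f(B)$. We use two standard reductions, as in [6].

**Reduction 1.** *Orderings for the constraints $|S|=k$ yield nested solutions for the constraints $|S|\le k$.*

*Proof.* Add $n$ dummy elements that do not affect $f$. For $k\le n$, any set of size at most $k$ can be padded to size $k$ at no loss. Deleting the dummies from the prefixes of an ordering gives a nested solution with the same values. ∎

**Reduction 2.** *Budget $k$ for $f$ is equivalent to budget $n-k$ for the non-negative submodular function $\bar f(S)=f(\mathcal N\setminus S)$.*

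*Proof.* Complement the sets and reverse the orderings. ∎

**Lemma 2.1 (special case of Lemma 2.3 of [10]).** *Let $g$ be submodular, let $A,B$ be disjoint, and let $R$ be a uniformly random subset of $A\cup B$. Then $4\,\mathbb E[g(R)]\ge g(\varnothing)+g(A)+g(B)+g(A\cup B)$.*

**Lemma 2.2 (Lemma 2.2 of [6]).** *Let $g$ be non-negative and submodular, and let $R$ be a random set containing each element with probability at most $p$. Then $\mathbb E[g(R)]\ge(1-p)g(\varnothing)$.*

For disjoint $A$ and $T$, the *greedy order of $A$ over $T$* starts from $T$ and repeatedly adds the remaining element of $A$ with the largest marginal value, even if that value is negative. Ties are broken by a fixed order on $\mathcal N$. If $T$ is not mentioned, it is empty.

**Lemma 2.3.** *Let $A^j$ be the first $j$ elements in the greedy order of $A\neq\varnothing$ over $T$. Then $f(T\cup A^j)$ is concave in $j$. In particular,*
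$$f(T\cup A^j)\ge\Big(1-\frac j{|A|}\Big)f(T)+\frac j{|A|}f(T\cup A).$$

*Proof.* Each chosen element was also available one step earlier, when its marginal value was no smaller. Hence the gains are non-increasing. ∎

A set $A$ is *clean* if $f_u(A-u)\ge0$ for all $u\in A$. By submodularity, $f$ is monotone on the subsets of a clean set, and these subsets are clean too. Any set can be *cleaned*, without lowering its value, by repeatedly deleting a violating element.

## 3 Core Algorithms

### 3.1 The Split Greedy Algorithm

> **Algorithm 1: Split Greedy$(f)$**
> 1. Put each element in $L$ independently with probability $1/2$.
> 2. Output the greedy order of $L$ under $f$, followed by the reverse of the greedy order of $\mathcal N\setminus L$ under $\bar f$.

For $A\subseteq B$ and $u\notin B$, define
$$m(A,B)=\min_{A\subseteq T\subseteq B}f(T),\qquad \partial_u(A,B)=m(A+u,B+u)-m(A,B).$$
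These quantities appear only in the analysis. The next observation is a form of the classical fact that partial minimization preserves submodularity (see [15]).

**Observation 1.** *$\partial_u(A,B)$ is non-increasing in both $A$ and $B$.*

*Proof.* Let $A\subseteq A'\subseteq B'$, $B\subseteq B'$ and $u\notin B'$. Let $T$ attain $m(A+u,B+u)$ and let $T'$ attain $m(A',B')$. Then $A'+u\subseteq T\cup T'\subseteq B'+u$ and $A\subseteq T\cap T'\subseteq B$. Submodularity gives
$$m(A+u,B+u)+m(A',B')\ge m(A'+u,B'+u)+m(A,B).\qquad∎$$

**Lemma 3.1.** *Let $|O|\le k$, and let $G$ consist of the first $\min\{k,|L|\}$ elements in the greedy order of $L$. Then $\mathbb E[f(G)]\ge f(O)/4$.*

*Proof.* We reveal $L$ gradually, starting from $X=\varnothing$ and $Y=\mathcal N$. While $|X|<k$ and some element of $Y\setminus X$ has positive marginal value with respect to $X$, take the element $u\in Y\setminus X$ maximizing $f_u(X)$, with the fixed tie-breaking rule. If $u\in L$, *accept* it by adding it to $X$. Otherwise, *reject* it by deleting it from $Y$.

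At all times $X\subseteq L\subseteq Y$, and $X$ is a prefix of the greedy order of $L$. Given the history, $L\setminus X$ is a uniformly random subset of $Y\setminus X$.

Let $Z=(O\cup X)\cap Y$. When $u$ is examined, define
$$a_u=\partial_u(X,X),\quad b_u=\partial_u(Z-u,Z-u),\quad c_u=\partial_u(Z-u,Y-u),\quad d_u=\partial_u(X,Y-u).$$
Here $a_u=f_u(X)>0$, and Observation 1 gives
$$c_u\le b_u\le a_u,\qquad c_u\le d_u\le a_u.\tag{3.1}$$
Consider the potential
$$\Psi=f(Z)+m(Z,Y)+\sum_{u\in X\cap O}(a_u+d_u).$$
We claim that no step decreases $\Psi$ in expectation.

- Suppose $u\in O$, so $u\in Z$. Acceptance increases $\Psi$ by $a_u+d_u$, and rejection decreases it by $b_u+c_u$. The claim follows from (3.1).
- Suppose $u\notin O$, so $u\notin Z$. Then $m(Z,Y)=\min\{m(Z+u,Y),m(Z,Y-u)\}$. Acceptance changes $\Psi$ by $b_u+\max\{c_u,0\}$, and rejection changes it by $\max\{-c_u,0\}$. These changes sum to $b_u+|c_u|\ge b_u-c_u\ge0$.

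Initially $\Psi\ge f(O)$, and there are at most $n$ steps. Thus $\mathbb E[\Psi]\ge f(O)$ at termination. It remains to show that, for every complete history,
$$\Psi\le4\,\mathbb E[f(G)\mid\text{history}].\tag{3.2}$$
From now on, $X,Y,Z$ are the final sets. Let $Q=\sum_{u\in X\cap O}a_u$ and $Q'=\sum_{u\in X\setminus O}a_u$. Both are non-negative, and $Q+Q'\le f(X)$.

*Case 1: $|X|=k$.* Then $G=X$ and $|Z\setminus X|\le|O\setminus X|\le|X\setminus O|$. Each $v\in Z\setminus X$ was available at every step, so $f_v(X)\le a_u$ for all $u\in X$. Submodularity gives $f(Z)\le f(X)+Q'$. Since $m(Z,Y)\le f(Z)$ and $d_u\le a_u$,
$$\Psi\le2f(Z)+2Q\le2f(X)+2(Q+Q')\le4f(G).$$

*Case 2: $|X|<k$.* No element of $Y\setminus X$ has positive marginal value with respect to $X$. As $X\subseteq G\subseteq L\subseteq Y$, this implies $f(G)\ge f(L)$.

During the process, $m(X,Y)$ starts non-negative and never decreases. Accepting $u$ raises it by $\max\{d_u,0\}$. Therefore
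$$\sum_{u\in X\cap O}d_u\le m(X,Y)\le f(X\cup(Y\setminus Z)).$$
Together with $Q\le f(X)$ and $m(Z,Y)\le f(Y)$, this gives
$$\Psi\le f(X)+f(Z)+f(X\cup(Y\setminus Z))+f(Y).$$
Apply Lemma 2.1 to $g(S)=f(X\cup S)$ and the sets $Z\setminus X$ and $Y\setminus Z$. It bounds the right-hand side by $4\,\mathbb E[f(L)\mid\text{history}]$, which proves (3.2). ∎

*Proof of Theorem 1.1.* The running time is clear. Let $k\le n/2$, and let $G$ be as in Lemma 3.1. If $|L|\ge k$, then $\pi_k=G$.

Otherwise $G=L$, and the complement of $\pi_k$ consists of the first $n-k$ elements in the greedy order of $\mathcal N\setminus L$ under $\bar f$. Lemma 2.3 and the bound $f(L)\le OPT_{\le k}$ give
$$f(\pi_k)\ge\frac{n-k}{n-|L|}f(L)\ge f(G)-\frac2n\Big(\frac n2-|L|\Big)OPT_{\le k}.$$
The variable $|L|-n/2$ is symmetric and has variance $n/4$. Hence $\mathbb E[\max\{n/2-|L|,0\}]\le\sqrt n/4$, and Lemma 3.1 yields
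$$\mathbb E[f(\pi_k)]\ge\Big(\frac14-\frac1{2\sqrt n}\Big)OPT_{\le k}.$$
The reverse of $\pi$ is distributed as the output of the algorithm on $\bar f$, so Reduction 2 handles $k>n/2$. ∎

### 3.2 The Recycling Algorithm

We prove Theorem 1.3 with $(1-\varepsilon)^5$ in place of $1-\varepsilon$, which suffices after rescaling $\varepsilon$. The main task is to serve the budgets $1\le k\le K$, where $K=\lfloor\varepsilon n/8\rfloor$. Assume for now that $K\ge1$.

Clean each of $A_1,\dots,A_K$ and put it in greedy order. Among all prefixes of length at most $k$ of these orders, let $B_k$ have the largest value, and set $v(k)=f(B_k)$. Then $B_k$ is clean and $v(k)\ge f(A_k)$. By Lemma 2.3 and cleanness, $v$ is a maximum of non-negative, non-decreasing concave functions of $k\ge0$. Therefore $v(k)$ is non-decreasing and $v(k)/k$ is non-increasing.

Let $k_1=1$, and let $k_{i+1}$ be the least $k\le K$ with $v(k)>(1+\varepsilon)v(k_i)$. Let $k_r$ be the last index defined this way, and put $k_{r+1}=K+1$. Write $C_i=B_{k_i}$. Since $v(k)/k$ is non-increasing, for $i<r$ we have
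$$f(C_{i+1})\ge(1+\varepsilon)f(C_i),\qquad k_{i+1}\ge(1+\varepsilon)k_i.\tag{3.3}$$
Let $w=1+\lceil\log_{1+\varepsilon}\varepsilon^{-2}\rceil$, so that
$$(1+\varepsilon)^{1-w}\le\varepsilon^2,\qquad\sum_{s\ge w}(1+\varepsilon)^{-s}\le\varepsilon.\tag{3.4}$$
Define the *core* of $C_i$ as $D_i=C_i\setminus\bigcup_{j\le i-w}C_j$.

**Lemma 3.2.** *Every element belongs to at most $w$ cores, and $f(D_i)\ge(1-\varepsilon)f(C_i)$ for all $i$.*

*Proof.* An element that first appears in $C_j$ can belong only to $D_j,\dots,D_{j+w-1}$. By subadditivity, cleanness, (3.3) and (3.4),
$$f(C_i)\le f(D_i)+\sum_{j\le i-w}f(C_i\cap C_j)\le f(D_i)+\sum_{j\le i-w}f(C_j)\le f(D_i)+\varepsilon f(C_i).\qquad∎$$

> **Algorithm 2: Recycling**
>
> Start with $t=w+\lceil(w+1)/\varepsilon\rceil$ empty lists. For $i=1,\dots,r$:
> 1. Call a list *idle* if it was not chosen in the previous $w-1$ rounds. Choose an idle list whose element set $T$ maximizes $f(T\cup D_i)$.
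> 2. Append the greedy order of $D_i\setminus T$ over $T$, stopping early if the list reaches length $k_i$. Let $T'$ be the resulting set.
> 3. Let $P$ consist of the elements outside $T'$ that have never been used as padding. Append elements in the greedy order of $P$ over $T'$, as *padding*, until the list has length $k_{i+1}-1$.
>
> Finally, complete each list to an ordering arbitrarily.

**Lemma 3.3.** *For $k_i\le k<k_{i+1}$, the first $k$ elements of the list chosen in round $i$ have value at least $(1-\varepsilon)^5f(A_k)$.*

*Proof.* An element enters at most $w$ lists as part of a core, and at most one as padding. There are at least $(w+1)/\varepsilon$ idle lists, so a uniformly random idle list contains any fixed element with probability at most $\varepsilon$. Lemma 2.2, applied to $g(S)=f(S\cup D_i)$, shows that the chosen list satisfies
$$f(T\cup D_i)\ge(1-\varepsilon)f(D_i).\tag{3.5}$$

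This list is empty, or it was last chosen in a round $j\le i-w$. In the second case $|T|<k_{j+1}\le\varepsilon^2k_i$, by (3.3) and (3.4). As $|D_i|\le k_i$, Step 2 appends at least a $1-\varepsilon$ fraction of $D_i\setminus T$. Lemma 2.3 gives $f(T')\ge(1-\varepsilon)f(T\cup D_i)$.

The total amount of padding is at most $\sum_{j=1}^r(k_{j+1}-1)\le K(2+1/\varepsilon)$. Therefore
$$|P|\ge n-K(3+1/\varepsilon)\ge n/2.$$
So Step 3 can be carried out, and it uses at most an $\varepsilon$ fraction of $P$. By Lemma 2.3, the value of the list stays at least $(1-\varepsilon)f(T')$ throughout this step.

Combining these bounds with Lemma 3.2, the prefix of length $k$ has value at least $(1-\varepsilon)^4f(C_i)$. Finally, $f(A_k)\le v(k)\le(1+\varepsilon)f(C_i)$. ∎

*Proof of Theorem 1.3.* Algorithm 2 serves the budgets up to $K$ using $t=O(\varepsilon^{-2}\log\varepsilon^{-1})$ orderings.

Split the integers in $(K,n/2]$ into $O(\varepsilon^{-1}\log\varepsilon^{-1})$ intervals, in each of which the endpoints differ by a factor of at most $1+\varepsilon$. In each interval, choose the index $j$ maximizing $f(A_j)$. Output the greedy order of $A_j$, followed by the greedy order of $\mathcal N\setminus A_j$ over $A_j$. For $k$ in this interval, Lemma 2.3 gives
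$$f(\pi_k)\ge\min\Big\{\frac kj,\frac{n-k}{n-j}\Big\}f(A_j)\ge(1-\varepsilon)f(A_k).$$
The second inequality uses $|k-j|\le\varepsilon j\le\varepsilon(n-j)$.

Budget $0$ is trivial. Reduction 2 handles $k>n/2$ by doubling the number of orderings, and Reduction 1 gives the statement for nested solutions. ∎

## 4 Extended Algorithms

### 4.1 General Costs

*Proof of Theorem 1.5.* Cleaning does not increase cost, so we consider only clean sets. Let $\gamma_1=c(\varnothing)$. Given $\gamma_i$, let $C_i$ be a most valuable clean set of cost at most $(1+\varepsilon)\gamma_i$. Let $\gamma_{i+1}$ be the least cost of a clean set of value greater than $(1+\varepsilon)f(C_i)$. If there is no such set, put $\gamma_{i+1}=\infty$ and stop.

Both $\gamma_i$ and $f(C_i)$ grow by a factor of at least $1+\varepsilon$ in each step, so Lemma 3.2 applies to these sets. Run Algorithm 2 without early stopping and without padding. Inequality (3.5) still holds, so the set $S=T\cup D_i$ of round $i$ has value at least $(1-\varepsilon)^2f(C_i)$.

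Moreover, $S\subseteq C_i\cup\bigcup_{j\le i-w}C_j$. Monotonicity and subadditivity of $c$, together with (3.4), give $c(S)\le(1+\varepsilon)^2\gamma_i$.

Every clean set $A$ has $\gamma_i\le c(A)<\gamma_{i+1}$ for some $i$, and then $f(A)\le(1+\varepsilon)f(C_i)$. Rescaling $\varepsilon$ completes the proof. ∎

### 4.2 Beyond 1/4 for Undirected Cuts

Here $f(S)$ is the total weight of the hyperedges that meet both $S$ and its complement. We may assume that each hyperedge $e$ has weight $w_e>0$ and at least two vertices.

The algorithm picks vertices while a clock $z$ increases from $0$. Each hyperedge puts a *load* on each of its vertices. Suppose $e$ has $d$ vertices, of which $j$ have been picked.

- If $j\le d-2$, it puts a load of $w_e2^{-j}z$ on each unpicked vertex.
- If $j=d-1$, it puts on its unpicked vertex the same load as on its most recently picked vertex.
- The load on a picked vertex stays at its value just before the pick.

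> **Algorithm 3: Primal-Dual Pairing**
> 1. While some hyperedge has two unpicked vertices, increase $z$ (if necessary) until some unpicked vertex has total load $1$, and pick one such vertex.
> 2. Let $v_1,\dots,v_n$ list the picked vertices in order, followed by the others.
> 3. Independently for each $i\le n/2$, place $v_{2i-1}$ and $v_{2i}$ at positions $i$ and $n+1-i$ in random order. If $n$ is odd, place $v_n$ in the middle.

Between picks, loads are affine in $z$, so the algorithm runs in polynomial time. A pick never increases a load. Hence every vertex always has total load at most $1$, and picked vertices have total load exactly $1$.

**Lemma 4.1.** *Let $|O|\le k\le n/2$, and let $R$ be a uniformly random subset of $A=\{v_1,\dots,v_{2k}\}$. Then $\mathbb E[f(R)]\ge f(O)/2$.*

*Proof.* Assume $k\ge1$. A hyperedge $e$ of size $d$ with $j=|e\cap A|$ is cut with probability $p_e=1-2^{-\min\{j,d-1\}}$. If Step 1 picks fewer than $2k$ vertices, then $p_e\ge1/2$ for all $e$, and we are done.

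Otherwise, consider the moment just after pick number $2k$, when $z>0$. Fix $e$, and let $\ell_1,\dots,\ell_d$ be its loads divided by $w_ez$. List them in order of picking, with the unpicked vertices last. All are at most $1$, and $\ell_i\le2^{1-i}$ for $i\le\min\{j,d-1\}$. Put $s_e=2p_e-\frac12\sum_{i\le j}\ell_i$. We claim that
$$s_e+\ell_i\ge1\qquad\text{for all }i\le d.\tag{4.1}$$

Suppose $j\le d-2$. The bounds on the loads give $s_e\ge1-2^{-j}$. This proves (4.1) for $i>j$, where $\ell_i=2^{-j}$. For $i\le j$, adding $\ell_i$ at least cancels its term in $s_e$, so $s_e+\ell_i\ge1-2^{-j}+2^{-i}\ge1$.

Suppose $j\ge d-1$. Then $\ell_d=\ell_{d-1}\le2^{2-d}$, and
$$s_e\ge2-2^{2-d}-\tfrac12\sum_{h\le d-2}\ell_h-\ell_{d-1}\ge1-\ell_{d-1}.$$
This proves (4.1) for $i\ge d-1$. For $i\le d-2$, the same cancellation gives $s_e+\ell_i\ge1-\ell_{d-1}+2^{-i}\ge1$.

In particular, $s_e\ge0$. Every hyperedge cut by $O$ has a vertex in $O$, and the total load on $O$ is at most $k$. The total load on $A$ is exactly $2k$. Therefore
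$$zf(O)\le\sum_ew_ez\,s_e+k=\big(2z\,\mathbb E[f(R)]-k\big)+k.\qquad∎$$

*Proof of Theorem 1.6.* For $k\le n/2$, the set $\pi_k$ contains one independently chosen vertex from each of the first $k$ pairs. We have $f(T+u)+f(T+v)\ge f(T)+f(T+u+v)$. So replacing two independent coins by a uniform choice of one of the two vertices cannot lower the expected value. Doing this pair by pair gives $\mathbb E[f(\pi_k)]\ge\mathbb E[f(R)]\ge OPT_{=k}/2$.

For $k>n/2$, apply the same argument to the last $n-k$ positions and use $f=\bar f$. ∎

## 5 Hardness Results

### 5.1 One Ordering

The instance has levels of increasing size and value. Each budget needs its own level, but the vertices already taken from earlier levels reduce that level's value.

*Proof of Theorem 1.2.* Fix an integer $B\ge2$, and let $M=B^2$. Take disjoint levels $V_0,\dots,V_M$ with $|V_i|=B^{2i}$. For a set $S$, define
$$x_i=\frac{|S\cap V_i|}{|V_i|},\qquad y_0=x_0,\qquad y_i=\Big(1-\frac1B\Big)y_{i-1}+\frac{x_i}B,$$
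and let
$$f(S)=\sum_{i=1}^MB^i\,x_i\,(1-y_{i-1}).$$
Each $y_{i-1}$ is a convex combination of $x_0,\dots,x_{i-1}$. Thus $f$ is the cut function of a weighted digraph whose arcs go from higher to lower levels. At budget $k_i=B^{2i}$, for $i\ge1$, we have $OPT_{=k_i}\ge f(V_i)=B^i$.

Fix a nested solution. Let $\xi_i$ be the fraction of $V_i$ contained in $S_{k_i}$, and let $\eta_i$ be obtained from the $\xi_i$ by the recurrence defining $y_i$. We bound the terms of $f(S_{k_i})$.

- By nesting, $S_{k_i}$ contains at least a $\xi_j$ fraction of $V_j$ for $j<i$. So term $i$ is at most $B^i\xi_i(1-\eta_{i-1})$.
- The lower terms sum to at most $2B^{i-1}$.
- A selected vertex of a higher level contributes at most $B^{-i-1}$, so the higher terms sum to at most $B^{i-1}$.

Hence
$$f(S_{k_i})/B^i\le\xi_i(1-\eta_{i-1})+3/B.\tag{5.1}$$
Let $\Delta_i=\eta_i-\eta_{i-1}=(\xi_i-\eta_{i-1})/B$ and $h(y)=y-y^2/2$. Then $|\Delta_i|\le1/B$ and $h(\eta_i)-h(\eta_{i-1})=\Delta_i(1-\eta_{i-1})-\Delta_i^2/2$. It follows that
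$$\xi_i(1-\eta_{i-1})=\eta_{i-1}(1-\eta_{i-1})+B\Delta_i(1-\eta_{i-1})\le\frac14+B\big(h(\eta_i)-h(\eta_{i-1})\big)+\frac1{2B}.$$
As $0\le h\le1/2$ on $[0,1]$, averaging (5.1) gives
$$\frac1M\sum_{i=1}^M\frac{f(S_{k_i})}{B^i}\le\frac14+\frac B{2M}+\frac1{2B}+\frac3B=\frac14+\frac4B.$$
For a random nested solution, take expectations and choose an $i$ whose term is at most the average.

The instance has at most $2B^{2B^2}$ vertices. Given $n$, we may therefore take $B=\Theta(\sqrt{\log n/\log\log n})$ and add isolated vertices. ∎

### 5.2 A Few Orderings

We construct $\Omega(\varepsilon^{-2}\log\varepsilon^{-1})$ budgets, no two of which can be served by the same nested solution.

Let $r\ge6$ be an integer, $H=\lfloor\log_6r\rfloor$ and $B=8r^2+1$. The ground set consists of blocks $U_i$, $V_{ih}$ and $W_{ihj}$, where $1\le i,j\le r$ and $1\le h\le H$. Order the blocks lexicographically by index, with an index preceding its extensions. Let $u_i$, $x_{ih}$ and $z_{ihj}$ denote the fractions of these blocks contained in a set. Define
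$$\beta_{ih}=6^h\Big(4-\frac1r\sum_{i'<i}u_{i'}-\frac1r\sum_{j}z_{ihj}\Big)-5\sum_{h'<h}6^{h'}x_{ih'},$$
$$F_i=u_i+\sum_hx_{ih}\beta_{ih}+\sum_{h,j}\frac{2\cdot6^h}r\Big(1-\prod_{(h',j')\ge(h,j)}(1-z_{ih'j'})\Big),$$
where pairs are compared lexicographically. Let $f(S)$ be the value of $F=\sum_iB^iF_i$ at the fractions of $S$.

On the unit cube, $6^h\le\beta_{ih}\le4\cdot6^h$, and hence $0\le F_i\le8r$. All second partial derivatives of $F$ are non-positive there. Therefore $f$ is non-negative and submodular.

Make each block at least $\Lambda$ times as large as all earlier blocks together. The budgets
$$k_{ihj}=|U_i|+|V_{ih}|+|W_{ihj}|$$
then increase in lexicographic order. A set of size at most $k_{ihj}$ contains at most a $1/\Lambda$ fraction of each block after $W_{ihj}$. Since $F$ does not depend on the block sizes, we can choose $\Lambda$ so large that setting these fractions to zero changes $F$ by at most $1/r$.

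**Lemma 5.1.** *Suppose $|S|\le k_{ihj}$ and $f(S)\ge(1-\frac1{50r})f(U_i\cup V_{ih}\cup W_{ihj})$. Then $S$ contains more than half of each of $U_i$, $V_{ih}$ and $W_{ihj}$. It contains less than half of each $U_{i'}$ with $i'<i$, each $V_{ih'}$ with $h'<h$, and each $W_{ihj'}$ with $j'<j$.*

*Proof.* Put $\mu=6^h/r$, so $6/r\le\mu\le1$. The value of $F_i$ at $U_i\cup V_{ih}\cup W_{ihj}$ is
$$\rho=1+4\cdot6^h-\mu+\sum_{(h',j')\le(h,j)}\frac{2\cdot6^{h'}}r\le7r\mu.$$
Let $p$ be the vector of fractions of $S$, with all coordinates after $W_{ihj}$ set to zero. Then $F_{i'}(p)=0$ for $i'>i$. The terms with $i'<i$ contribute at most $8rB^i/(B-1)=B^i/r$ to $F(p)$. Thus $f(S)\le B^i(F_i(p)+2/r)$, and the hypothesis implies
$$\rho-F_i(p)\le\frac\rho{50r}+\frac2r\le\Big(\frac7{50}+\frac13\Big)\mu<\frac\mu2.\tag{5.2}$$

To bound $F_i(p)$ from above, use $x_{ih}\beta_{ih}\le\beta_{ih}-6^h(1-x_{ih})$, and $x_{ih'}\beta_{ih'}\le4\cdot6^{h'}x_{ih'}$ for $h'<h$. In the last sum defining $F_i$, the term $(h,j)$ equals $2\mu z_{ihj}$. The later terms vanish, and the earlier ones are at most their coefficients. This yields
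$$\begin{aligned}\rho-F_i(p)\ge{}&(1-u_i)+6^h(1-x_{ih})+\mu(1-z_{ihj})\\&+\mu\sum_{i'<i}u_{i'}+\sum_{h'<h}6^{h'}x_{ih'}+\mu\sum_{j'<j}z_{ihj'}.\end{aligned}$$
Every term is non-negative and has coefficient at least $\mu$. The lemma now follows from (5.2). ∎

*Proof of Theorem 1.4.* Say that a set *serves* $k_{ihj}$ if it satisfies the hypothesis of Lemma 5.1. Consider two distinct triples, and truncate the earlier one at the first coordinate where they differ. This gives the index of a block. By Lemma 5.1, a set serving the earlier budget contains more than half of this block, while a set serving the later budget contains less than half. Hence a nested solution, and in particular an ordering, serves at most one of the $r^2H$ budgets.

If $t\le r^2H/2$, any $t$ solutions leave at least half of these budgets unserved. Even if the solutions are random, some fixed budget is then unserved with probability at least $1/2$. At that budget, the best solution has expected value at most $1-\frac1{100r}$ times the optimum of the variant considered.

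Choosing $r$ to be the largest integer below $1/(100\varepsilon)$ gives $t>r^2H/2=\Omega(\varepsilon^{-2}\log\varepsilon^{-1})$. ∎

## References

[1] A. Ageev, R. Hassin, and M. Sviridenko. A 0.5-approximation algorithm for MAX DICUT with given sizes of parts. *SIAM J. Discrete Math.*, 14(2):246–255, 2001.

[2] A. Ageev and M. Sviridenko. An approximation algorithm for hypergraph max k-cut with given sizes of parts. In *ESA*, 2000.

[3] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

[4] N. Alon, B. Bollobás, A. Gyárfás, J. Lehel, and A. Scott. Maximum directed cuts in acyclic digraphs. *J. Graph Theory*, 55(1):1–13, 2007.

[5] A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Math. Program.*, 191, 2022.

[6] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, 2014.

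[7] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. In *FOCS*, 2012.

[8] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[9] Y. Disser, M. Klimm, A. Lutz, and L. Strubberg. Incremental-decremental maximization. arXiv:2508.14516, 2025.

[10] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4):1133–1153, 2011.

[11] M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.

[12] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[13] R. Gandhi, S. Khuller, and A. Srinivasan. Approximation algorithms for partial covering problems. *J. Algorithms*, 53(1):55–84, 2004.

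[14] R. Hassin and S. Rubinstein. Approximation algorithms for maximum linear arrangement. *Inform. Process. Lett.*, 80(4):171–177, 2001.

[15] S. Fujishige. *Submodular Functions and Optimization*. Elsevier, 2nd edition, 2005.

[16] A. Kuhnle. Interlaced greedy algorithm for maximization of submodular functions in nearly linear time. In *NeurIPS*, 2019.

[17] J. Mestre. A primal-dual approximation algorithm for partial vertex cover: Making educated guesses. *Algorithmica*, 55(1):227–239, 2009.

[18] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Math. Program.*, 14:265–294, 1978.

[19] C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[20] S. Tang and J. Yuan. Non-monotone sequential submodular maximization. arXiv:2308.08641, 2023.
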